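\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage{natbib}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\regret}{\mathcal{R}}
\newcommand{\sumT}{\sum_{t=1}^T}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Perceptron Proof of the Gaptron Mistake Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the mistake bounds of \citet{hoeven2020} for \textsc{Gaptron}, a linear time algorithm for online classification with $K$ classes. Relative to the logistic, hinge and smooth hinge losses, these bounds give dimension-free regret $O(K)$ with full information and $O(K\sqrt{T})$ with bandit feedback. Earlier proofs run gradient descent on the surrogate loss and compare its gradient with its value. We analyse only the margin \textsc{Perceptron} update, and the surrogate loss enters at the end through its tangent at zero. No constant gets worse, and the bandit regret drops to $O(\sqrt{KT})$ for all three losses. A separate short argument recovers the bounds for the original parameter settings.
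\end{abstract}

\section{Introduction}\label{sec:intro}

An online multiclass classifier receives feature vectors one at a time and must label each before it sees the next. A weather forecaster finds out the right answer whatever it predicted; this is the full information setting. A website that displays one of $K$ items only finds out whether that item was the right one; this is the bandit setting.

In both settings we compare the expected number of mistakes $M_T$ in $T$ rounds with the convex surrogate loss $\ell_t$ of a linear predictor $U\in\reals^{K\times d}$, and we call
\[
\regret_T = M_T - \E\Big[\sumT \ell_t(U)\Big]
\]
the regret. The main result of \citet{hoeven2020} is that the randomized algorithm \textsc{Gaptron}, which takes $O(dK)$ time per round, attains regret $O(KX^2\|U\|^2)$ with full information and $O(KXD\sqrt T)$ with bandit feedback, for the logistic, hinge and smooth hinge losses. Here $X$ bounds the norm of the features and $D$ bounds $\|U\|$. The result is stated as six theorems, each with its own case analysis. Table~\ref{tab:overview} lists the constants.

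We prove all of these bounds by running \textsc{Gaptron} with \textsc{Perceptron} updates, whichever loss is used to judge $U$. The classical potential argument then asks for one thing: the probability of predicting the true label should cover that label's margin plus the price of a step (Lemma~\ref{lem:perceptron}). For each kind of feedback this requirement suggests a sampling rule, which takes a few lines to check (Theorems~\ref{th:full} and~\ref{th:bandit}). The three losses follow together, because each lies above a rescaled hinge loss. Our inputs to \textsc{Gaptron} differ from the original ones, so Theorem~\ref{th:original} also proves the six bounds for the original inputs. None of our proofs relies on an outside result.

\begin{table}[t]
\centering
\caption{Regret bounds. \citet{hoeven2020} states each $\sqrt T$ bound as the maximum of the entry shown and a term that does not depend on $T$.}
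\label{tab:overview}
\smallskip
\begin{tabular}{llcc}
\toprule
Feedback & Loss & \citet{hoeven2020} & Theorems \ref{th:full}--\ref{th:exp}\\
\midrule
full & logistic & $KX^2\|U\|^2/\ln 2$ & $KX^2\|U\|^2/(8\ln^2 2)$\\
full & hinge & $K^2X^2\|U\|^2/(2(K-1))$ & $KX^2\|U\|^2/2$\\
full & smooth hinge & $2KX^2\|U\|^2$ & $2KX^2\|U\|^2$\\
\midrule
bandit & logistic & $2KXD\sqrt{T/\ln 2}$ & $XD\sqrt{KT}/\ln 2$\\
bandit & logistic & $K^2X^2D^2e^{2DX}/\ln 2$ & $KX^2D^2e^{2DX}/(2\ln^2 2)$\\
bandit & hinge & $KXD\sqrt{2T}$ & $2XD\sqrt{KT}$\\
bandit & smooth hinge & $2KXD\sqrt{2T}$ & $4XD\sqrt{KT}$\\
\bottomrule
\end{tabular}
\end{table}

The simplest earlier proof we know that treats hinge-type and logistic losses in both settings is that of \citet{hoeven2021}. It combines three facts: a rounding lemma that bounds the mistake probability by $\frac{K-1}{K}\ell_t$, a self-bounding inequality $\|\nabla\ell_t\|^2\le 2L\ell_t$, and a regret bound for online convex optimization. The hypotheses behind the first two must be verified for each loss, and the hinge loss needs separate treatment. Rounding and self-bounding also underlie the full information results of \citet{sakaue2024} and \citet{sakaue2025}. A textbook account of the binary case is in \citet[Section 8.3]{orabona}. Our proof needs no self-bounding inequality, and it never evaluates the logistic or smooth hinge loss at the learner's iterates.

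In the bandit setting, the \textsc{Banditron} of \citet{kakade2008} has regret of order $T^{2/3}$, and \citet{beygelzimer2017} reached order $\sqrt{T\ln T}$ with a second-order method. These algorithms force exploration at a rate that does not depend on the margin, as do those of \citet{hoeven2020}, \citet{hoeven2021} and \citet{shibukawa2025}. We need no such parameter.

Our ingredients are known, and the contribution is their combination. Randomizing near ties so as to pay for the update is the idea of \citet{hoeven2020}. The potential argument is standard \citep{novikoff1962,zinkevich2003}. That the hinge loss is essentially the best convex surrogate is shown by \citet{bendavid2012}. That one run of the \textsc{Perceptron} competes with many losses at once is shown by \citet{mohri2013} and \citet{beygelzimer2017}. Our bandit sampling rule is a form of inverse gap weighting \citep{abe1999,foster2020}, and it has the same form as the label query rule in the selective sampling \textsc{Perceptron} of \citet{cesa2006}.

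\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} We write $z_+=\max\{z,0\}$, $\id$ for an indicator, $e_k$ for the $k$th basis vector of $\reals^K$, and $W^k$ for the $k$th row of a matrix $W$. Norms and inner products are Euclidean for vectors and Frobenius for matrices.

\subsection{Multiclass Classification}

Let $K\ge2$. In round $t$ the environment, which may look at past predictions, fixes a label $y_t\in\{1,\dots,K\}$ and shows a vector $x_t\in\reals^d$ with $\|x_t\|\le X$. The learner draws a prediction $y_t'$. It then sees $y_t$ (full information) or only $\id[y_t'=y_t]$ (bandit feedback). We put $M_T=\E\big[\sumT\id[y_t'\ne y_t]\big]$ and write $\E_t$ for the expectation over the draw of $y_t'$.

The margin of a matrix $W$ is
\[
m_t(W)=\inner{W^{y_t}}{x_t}-\max_{k\ne y_t}\inner{W^k}{x_t}.
\]
With $m=m_t(U)$, the three surrogate losses and their slopes $c$ are as follows.
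\begin{center}
\begin{tabular}{lll}
logistic: & $\ell_t(U)=\log_2\sum_k \exp\inner{U^k-U^{y_t}}{x_t}$, & $c=1/(2\ln2)$;\\[2pt]
hinge: & $\ell_t(U)=(1-m)_+$, & $c=1$;\\[2pt]
smooth hinge: & $\ell_t(U)=1-2m$ if $m\le0$, and $(1-m)_+^2$ otherwise, & $c=2$.
\end{tabular}
\end{center}
Theorems~\ref{th:full} and~\ref{th:bandit} use only one property of these losses:
\begin{equation}\label{eq:tangent}
\ell_t(U)\ \ge\ (1-cm)_+\ =\ (1-m_t(cU))_+ .
\end{equation}
This is immediate for the two hinge losses. The logistic loss is at least $\log_2(1+e^{-m})\ge\log_2(2e^{-m/2})=1-cm$.

\section{\textsc{Gaptron}}\label{sec:gaptron}

\begin{algorithm}[t]
\caption{\textsc{Gaptron} \citep{hoeven2020}}\label{alg:gaptron}
\begin{algorithmic}[1]
\Require rate $\eta>0$, exploration $\gamma\in[0,1]$, closed convex $\mathcal W\ni0$, rules for $a_t\in[0,1]$ (the gap map) and $g_t$
\State $W_1=0$
\For{$t=1,\dots,T$}
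\State Receive $x_t$ and pick $y_t^\star\in\argmax_k\inner{W_t^k}{x_t}$
\State With probability $\max\{a_t,\gamma\}$ draw $y_t'$ uniformly from all $K$ labels; otherwise let $y_t'=y_t^\star$
\State Let $W_{t+1}$ be the projection of $W_t-\eta v_tg_t$ onto $\mathcal W$
\EndFor
\end{algorithmic}
\end{algorithm}

\textsc{Gaptron} is shown in Algorithm~\ref{alg:gaptron}. Let $p_t$ be the conditional probability that $y_t'=y_t$. With full information we set $q_t=v_t=1$. With bandit feedback we set $q_t=p_t$ and $v_t=\id[y_t'=y_t]/q_t$, so the direction $g_t$ is needed only when $y_t$ is known. In both settings $\E_t[v_t]=1$ and $\E_t[v_t^2]=1/q_t$.

Write $m_t=m_t(W_t)$, and let $m_t^\star\ge0$ be the difference between the two largest scores $\inner{W_t^k}{x_t}$. Every label other than $y_t^\star$ trails $y_t^\star$ by at least $m_t^\star$, so
\begin{equation}\label{eq:margin}
m_t=m_t^\star\ \text{ if } y_t=y_t^\star,\qquad m_t\le-m_t^\star\ \text{ if } y_t\ne y_t^\star .
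\end{equation}

Until Section~\ref{sec:original} we take $\gamma=0$ and $\mathcal W=\reals^{K\times d}$, and we use the \textsc{Perceptron} update with threshold $\beta>0$:
\begin{equation}\label{eq:update}
g_t=\id[m_t\le\beta]\,(e_{k_t}-e_{y_t})x_t^\top,\qquad k_t\in\argmax_{k\ne y_t}\inner{W_t^k}{x_t}.
\end{equation}
This is the update that \citet{hoeven2020} uses for the hinge loss. The following lemma comes from expanding a square; see Appendix~\ref{app:gaptron}.

\begin{lemma}\label{lem:perceptron}
Suppose that for some $\delta\ge0$ every round satisfies
\begin{equation}\label{eq:condition}
1-p_t\ \le\ \id[m_t\le\beta]\Big(1-m_t-\frac{\eta X^2}{q_t}\Big)+\delta .
\end{equation}
Then for every $V\in\reals^{K\times d}$,
\begin{equation}\label{eq:master}
M_T\ \le\ \E\Big[\sumT\id[m_t\le\beta]\big(1-m_t(V)\big)\Big]+\frac{\|V\|^2}{2\eta}+\delta T .
\end{equation}
In particular, $\regret_T\le c^2\|U\|^2/(2\eta)+\delta T$ for every $U$ and each of the three losses.
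\end{lemma}

We call $\eta X^2/q_t$ the price of a step. Up to $\delta$, condition \eqref{eq:condition} asks for a correct prediction when $m_t>\beta$, and for $p_t\ge m_t+\text{price}$ otherwise. It remains to choose gap maps that achieve this.\footnote{Two conventions of \citet{hoeven2020} are covered as well. The bandit bounds there use $v_t\ell_t(U)$, which has the same expectation as $\ell_t(U)$. Also, the hinge loss there is charged only when $m_t\le1/K$, and \eqref{eq:master} retains such an indicator. In Theorem~\ref{th:bandit} the threshold is $1$; it becomes $1/K$, with the same predictions, if $\eta$ and the iterates are divided by $K$ and the gap map is rescaled to match.}

\section{Full Information Multiclass Classification}\label{sec:full}

At $W_t=0$ all margins vanish and some label has probability at most $1/K$. So $1/K$ is the largest price we can afford with $\delta=0$. At that price it suffices to give each trailing label probability $(1/K-m_t^\star)_+$. Appendix~\ref{app:full} checks that enough is left for $y_t^\star$.

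\begin{theorem}\label{th:full}
Let $\beta=1/K$, $\eta=1/(KX^2)$ and $a_t=(1-Km_t^\star)_+$. With full information, for every $U$ and for all three losses simultaneously,
\[
M_T\le\E\Big[\sumT\ell_t(U)\Big]+\frac{c^2KX^2\|U\|^2}{2}.
\]
\end{theorem}

This matches the original bound for the smooth hinge loss and improves the constants for the other two. For the smooth hinge loss the factor $K$ is necessary \citep{hoeven2021}. For the logistic loss \citet{sakaue2024} remove it, with a method that does not cover the hinge losses.

\section{Bandit Multiclass Classification}\label{sec:bandit}

Now the price $\eta X^2/p_t$ is high when the true label is rarely sampled. But a label that trails by $m_t^\star$ has margin at most $-m_t^\star$, so it can afford a price that is higher by $m_t^\star$. We sample it exactly that rarely. The proofs for this section are in Appendix~\ref{app:bandit}.

\begin{theorem}\label{th:bandit}
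Let $\beta=1$, $\eta>0$, $\tau=K\eta X^2$ and $a_t=\tau/(\tau+m_t^\star)$. With bandit feedback, \eqref{eq:condition} holds with $\delta=2\tau$. Hence, for every $U$ and for all three losses simultaneously,
\[
M_T\le\E\Big[\sumT\ell_t(U)\Big]+\frac{c^2\|U\|^2}{2\eta}+2K\eta X^2T .
\]
For $\eta=cD/(2X\sqrt{KT})$ and $\|U\|\le D$ this gives $\regret_T\le2cXD\sqrt{KT}$.
\end{theorem}

Since $2\sqrt K\le\sqrt2K$, this implies the three original $\sqrt T$ bounds for every $K\ge2$. \citet{shibukawa2025} obtained the order $\sqrt{KT}$ for the logistic loss. For the two hinge losses, the best dimension-free bounds we know of in earlier work have order $K\sqrt T$ \citep{hoeven2020,hoeven2021}.

The original theorem for the bandit logistic loss contains a second bound, which does not depend on $T$. We obtain it from the slack in \eqref{eq:tangent}, which pays for the term $\delta T$.

\begin{theorem}\label{th:exp}
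If $K\ge3$, use the setting of Theorem~\ref{th:bandit} with $\eta=e^{-2DX}/(4KX^2)$. If $K=2$, where bandit feedback reveals $y_t$, use that of Theorem~\ref{th:full}. For the logistic loss and $\|U\|\le D$,
\[
\regret_T\le \frac{KX^2D^2e^{2DX}}{2\ln^22}.
\]
\end{theorem}

\section{The Original Settings of \textsc{Gaptron}}\label{sec:original}

Theorems~\ref{th:full}--\ref{th:exp} establish every bound in Table~\ref{tab:overview}. We now obtain the original bounds for the original inputs. Here $\mathcal W=\{W:\|W\|\le D\}$, the direction $g_t$ is a subgradient of $\ell_t$ at $W_t$, and the hinge loss is the truncated version $\ell_t(W)=\id[m_t\le1/K](1-m_t(W))_+$. Let $\sigma_t$ be the softmax of the scores $W_tx_t$, and let $\sigma_t^\star$ be its largest entry. The remaining inputs are given below, where $\varepsilon=e^{-2DX}$ and $\kappa=1-1/K$.

\begin{center}
\begin{tabular}{lcccc}
\toprule
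Loss & $a_t$ & $\eta_0$ & bandit $\eta$ & $S$\\
\midrule
logistic & $1-\id[\sigma_t^\star\ge\frac12]\sigma_t^\star$ & $\ln2/(2KX^2)$ & $(\gamma+(1-\gamma)\varepsilon/K)\,\eta_0/K$ & $T$\\
hinge & $\id[m_t^\star\le\frac1K](1-m_t^\star)$ & $\kappa/(KX^2)$ & $\gamma\eta_0/K$ & $\kappa T$\\
smooth hinge & $(1-m_t^\star)_+^2$ & $1/(4KX^2)$ & $\gamma\eta_0/K$ & $T$\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}\label{th:original}
Let $U\in\mathcal W$, $A=KD^2/(2\eta_0)$ and $\gamma_T=\min\{1,\sqrt{A/S}\}$.
\begin{enumerate}
\item With full information, $\gamma=0$ and $\eta=\eta_0$ give $\regret_T\le\|U\|^2/(2\eta_0)$.
\item With bandit feedback, $\gamma=\gamma_T$ for the hinge losses and $\gamma=\max\{\varepsilon,\gamma_T\}$ for the logistic loss give $\regret_T\le2\sqrt{AS}$.
\item With bandit feedback and the logistic loss, $\gamma=\varepsilon$ gives $\regret_T\le A/\varepsilon$.
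\end{enumerate}
\end{theorem}

These are exactly the bounds in the third column of Table~\ref{tab:overview}, and so they give Theorems 1--6 of \citet{hoeven2020}.\footnote{Where statement and proof differ for the smooth hinge loss, we follow the original proofs. The loss vanishes for margins above $1$, and $\gamma=\min\{1,\sqrt{2K^2X^2D^2/T}\}$. Theorem 6 there prints $4$ in place of $2$; for that value our argument gives $3KXD\sqrt T$. The printed hinge gap map is negative when $m_t^\star>1$, which does not affect $\max\{a_t,\gamma\}$.} Since each loss now has its own update and gap map, the proof (Appendix~\ref{app:original}) has a check for each loss and is closer to the earlier arguments. One check serves both kinds of feedback, and Pinsker's inequality is not needed. We also avoid the estimate $p_t\ge((1-\gamma)\varepsilon+\gamma)/K$ used in the original bandit logistic proof. That estimate fails for small $DX$: if $K=2$, $\gamma=0$, $W_t=0$ and $y_t\ne y_t^\star$, then $p_t=1/4$.

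\section{Conclusion}

The guarantees of \textsc{Gaptron} follow from the \textsc{Perceptron} potential, a sampling rule that covers the price of a step, and a tangent line. The argument applies to any loss that satisfies \eqref{eq:tangent} for some $c$. We have not determined whether $XD\sqrt{KT}$ is the optimal bandit regret for the hinge loss.

\appendix

\section{Details of Section \ref{sec:gaptron}}\label{app:gaptron}

\begin{proof}[Proof of Lemma \ref{lem:perceptron}]
Let $\Phi_t=\|W_t-V\|^2/(2\eta)$. Expanding the square gives
\begin{equation}\label{eq:step}
\E_t[\Phi_{t+1}]-\Phi_t\le\inner{g_t}{V-W_t}+\frac{\eta\|g_t\|^2}{2q_t}.
\end{equation}
If $m_t\le\beta$, then $\inner{g_t}{W_t}=-m_t$, $\inner{g_t}{V}\le-m_t(V)$ and $\|g_t\|^2\le2X^2$. Otherwise $g_t=0$. Adding \eqref{eq:condition} to \eqref{eq:step} therefore yields
\[
1-p_t+\E_t[\Phi_{t+1}]-\Phi_t\le\id[m_t\le\beta]\big(1-m_t(V)\big)+\delta .
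\]
Take expectations and sum over $t$ to get \eqref{eq:master}. For the last claim, take $V=cU$ and use \eqref{eq:tangent}.
\end{proof}

\section{Details of Full Information Multiclass Classification (Section \ref{sec:full})}\label{app:full}

\begin{proof}[Proof of Theorem \ref{th:full}]
We check \eqref{eq:condition} with $\delta=0$, using \eqref{eq:margin}. Each label other than $y_t^\star$ has probability $(1/K-m_t^\star)_+$. If $m_t>1/K$, then $y_t=y_t^\star$ and $p_t=1$. If $m_t\le1/K$, we need $p_t\ge1/K+m_t$. For $y_t\ne y_t^\star$ this follows from $p_t\ge1/K-m_t^\star$. For $y_t=y_t^\star$ it follows from $p_t=1/K+(K-1)m_t^\star$.
\end{proof}

\section{Details of Bandit Multiclass Classification (Section \ref{sec:bandit})}\label{app:bandit}

\begin{proof}[Proof of Theorem \ref{th:bandit}]
We check \eqref{eq:condition} with $\delta=2\tau$, using \eqref{eq:margin}. If $y_t\ne y_t^\star$, then $m_t\le0$ and $p_t=a_t/K$. The price is $\tau/a_t=\tau+m_t^\star\le\tau-m_t$, so the right side of \eqref{eq:condition} is at least $1$.

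If $y_t=y_t^\star$, then $p_t\ge1/K$. The price is at most $\tau$, so the right side is at least $(1-m_t)_++\tau$. The left side is at most $a_t=a_t(1-m_t)+a_tm_t^\star\le(1-m_t)_++\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exp}]
For $K=2$, Theorem~\ref{th:full} gives a smaller bound. Let $K\ge3$, $\varepsilon=e^{-2DX}$ and $m=m_t(U)$. Any two scores of $U$ differ by at most $2DX$, so $\ell_t(U)\ge\log_2(1+\varepsilon)\ge\varepsilon$. Keeping the two best wrong labels in the sum that defines $\ell_t(U)$, and using $1+z\ge2\sqrt z$, we also get
\[
\ell_t(U)\ge\log_2\big(1+(1+\varepsilon)e^{-m}\big)\ge1-cm+\varepsilon/2 .
\]
Hence $\ell_t(U)\ge(1-m_t(cU))_++\delta$ with $\delta=2\tau=\varepsilon/2$. Now \eqref{eq:master} with $V=cU$ gives $\regret_T\le c^2D^2/(2\eta)$, which is the claim.
\end{proof}

\section{Details of the Original Settings (Section \ref{sec:original})}\label{app:original}

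\begin{proof}[Proof of Theorem \ref{th:original}]
With bandit feedback $q_t\ge\gamma/K$, and $\gamma\ge\varepsilon$ for the logistic loss. So in all three parts $\eta/q_t\le\eta_0$ for the hinge losses and $\eta/q_t\le2\eta_0$ for the logistic loss. Fix a round, drop the index $t$, and put $\ell=\ell_t(W_t)$ and $b=K\eta\|g\|^2/(2q)$. We claim:
\begin{center}
(i) if $\ell<1$, then $y=y^\star$ and $b\le a\le\ell$;\qquad
(ii) if $\ell\ge1$, then $b-a\le K(\ell-1)$.
\end{center}
For both hinge losses, $\ell<1$ is equivalent to $m>0$. By \eqref{eq:margin} we then have $y=y^\star$ and $m^\star=m$ in case (i), and $m^\star\le-m$ in case (ii).

\emph{Hinge.} Here $g$ is \eqref{eq:update} with $\beta=1/K$, so $b\le\kappa\id[m\le1/K]$. In (i), $b\le a=\ell$. In (ii), $b-a\le1-a\le Km^\star\le K(\ell-1)$.

\emph{Smooth hinge.} Here $g=2\min\{1,(1-m)_+\}(e_k-e_y)x^\top$ with $k$ as in \eqref{eq:update}, so $b\le\min\{1,(1-m)_+^2\}$. In (i), $b\le a=\ell$. In (ii), $b-a\le1-a\le2m^\star\le\ell-1$.

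\emph{Logistic.} Let $s$ be the entry of $\sigma$ at $y$, so $\ell=-\log_2s$. Here $g=(\sigma-e_y)x^\top/\ln2$ and $\|\sigma-e_y\|^2\le2(1-s)^2$, so $b\le2(1-s)^2$. We use $1-z\le-\log_2z$ on $(0,1]$. In (i), $s>\frac12$, so $y=y^\star$ and $b\le1-s=a\le\ell$. In (ii), $s\le\frac12$, so $s\le1-\sigma^\star\le a$ and
\[
b-a\le2(1-s)^2-s=(2-s)(1-2s)\le-2\log_2(2s)=2(\ell-1).
\]
This proves the claim.

Let $\varepsilon_0=\varepsilon$ for the bandit logistic loss and $\varepsilon_0=0$ otherwise. Then $\varepsilon_0\le\min\{\gamma,\ell\}$, because the logistic loss is at least $\log_2(1+\varepsilon)\ge\varepsilon$ on $\mathcal W$. In case (i), $1-p=\kappa\max\{a,\gamma\}\le\kappa(\ell+\gamma-\varepsilon_0)$. In case (ii), $1-p\le1-a/K$. In either case the claim gives
\[
1-p+b/K\le\ell+\kappa(\gamma-\varepsilon_0).
\]
Projection does not increase the distance to $U\in\mathcal W$, so \eqref{eq:step} holds with $V=U$. By convexity its right side is at most $\ell_t(U)-\ell+b/K$. Adding the two inequalities, taking expectations and summing gives
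\[
\regret_T\le\frac{\|U\|^2}{2\eta}+\kappa(\gamma-\varepsilon_0)T .
\]
Part 1 follows. With bandit feedback $\eta\ge\gamma\eta_0/K$, so $\regret_T\le A/\gamma+(\gamma-\varepsilon_0)S$. This gives part 3. It also gives part 2 when $A<S$, since then $\gamma-\varepsilon_0\le\sqrt{A/S}\le\gamma$. If $A\ge S$, then $\gamma=1$ and $M_T=\kappa T\le\sqrt{AS}$.
\end{proof}

\end{document}
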